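# Optimal Contraction Rates of Discrete-time Stochastic Systems with Finitely Many Modes on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a discrete-time system driven by a given stochastic process with finitely many modes can contract on a compact, connected, non-contractible manifold. The systems may be time-varying and may use finitely many past modes, and their state maps are $C^1$ homotopy equivalences. Let $\nu$ be the degree of the first nontrivial homotopy group of the manifold. For $0<p<\nu$, the infimum of the rates of uniform incremental exponential stability (UIES) in the $p$th moment is $\exp(-(1/p-1/\nu)H)$, where $H$ is a worst-case Rényi entropy rate of order $\nu/p$. No stationarity is assumed. For a stationary Markov chain whose modes all have positive probability, the infimum is given by the spectral radius of an entrywise power of the transition matrix. On closed manifolds of dimension other than four, it is then approached by time-invariant Markov jump systems of diffeomorphisms.

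## I. Introduction

Contraction theory studies the convergence of trajectories to one another [2], [3]. Kawano and Hosoe [1] have built such a theory for systems $x_{k+1}=f_k(x_k,\xi_k)$ driven by a general stochastic process $\xi$. Their stability notion, UIES in the $p$th moment, comes with a rate $\lambda$. In their design examples, $\lambda$ is fixed first and a gain is then sought. This suggests a question: *given the process and the state space, how small can any design make $\lambda$?*

On $\mathbb R^n$, the setting of [1], a constant map achieves every rate. On a sphere, or in a region with obstacles, a sampled closed loop is homotopic to the identity and cannot be constant. No deterministic system of this kind contracts, which is a form of the obstruction in [4]. All contraction must then be drawn from the randomness of $\xi$.

The closest earlier work is by Elworthy and Rosenberg [5]; see also [6]. They show that, for an integer $p$, a strongly $p$th moment stable stochastic flow forces the first $p$ homotopy groups to vanish, and that this is sharp on spheres. Their noise is Brownian, and the amount of randomness plays no role. For i.i.d. random maps, [7], [8] give conditions for exponential synchronization, without optimizing its rate. Wu [9] obtains Wasserstein contraction on manifolds, where two trajectories need not share the same noise. The dimension formulas of [10], [11] relate entropy to almost sure Lyapunov exponents of stationary measures, rather than to moments that are uniform in the state. To our knowledge, the optimal rate has not been determined before, even for a fair coin on a sphere.

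Our first main result is a formula for the optimal rate, valid for every process with finitely many modes and for systems with finite memory. The manifold enters only through the integer $\nu$, and the process only through one entropy. Our second main result removes the memory for Markov chains. Under a Morse-theoretic condition, satisfied by all closed manifolds of dimension other than four, it also removes the time dependence.

Section II recalls the deterministic obstruction, and Section III defines the rate and the entropy. Section IV states the main results. Section V specializes them to Markov and i.i.d. processes, Section VI gives examples, and Section VII concludes. The proofs of the numbered results are in the appendices.

*Notation.* The mode set is $\mathcal M=\{1,\dots,M\}$. For a nonnegative $M\times M$ matrix $q$, its spectral radius is $\rho(q)$, and $q^{(\alpha)}:=(q_{ij}^\alpha)_{i,j}$. For a word $u=u_1\cdots u_\ell$, we set $q(u):=\prod_{t=2}^{\ell}q_{u_{t-1}u_t}$. For maps $h_j$, we set $h_u:=h_{u_1}\circ\cdots\circ h_{u_\ell}$. The uniform probability measure on the sphere $\mathbb S^\nu$ is $\mu$, and $|Dg|$ is the operator norm of the differential of $g$. The letter $C$ denotes positive constants that may change from line to line.

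## II. Review of the Obstruction for Deterministic Systems

**Standing Assumption 2.1.** The state space $X$ is a compact, connected, non-contractible smooth Riemannian manifold of dimension $n$, possibly with boundary. Its distance is $d$, and
$$\nu:=\min\{i\ge1:\pi_i(X)\neq0\}.\qquad\lhd$$

The following fact is known [12], [13]. Appendix A recalls a short proof.

**Proposition 2.2.** There is $c_0>0$ such that every $C^1$ map $g:\mathbb S^\nu\to X$ that is not null-homotopic satisfies $\int|Dg|^\nu d\mu\ge c_0$. $\lhd$

If $\Phi$ is a $C^1$ homotopy equivalence of $X$, the proposition also applies to $\Phi\circ g$. The Lipschitz constant of $\Phi$ is therefore bounded away from zero, and a deterministic sequence of such maps cannot contract.

Randomness helps because different mode sequences can stretch different parts of the sphere. Suppose that each of $M^N$ equally likely words stretches its own part, of measure $M^{-N}$, by the factor $M^{N/\nu}$. The $p$th moment of the stretch at a point is then $M^{-N}M^{Np/\nu}$. This suggests the rate $M^{1/\nu-1/p}$, which Corollary 5.4 confirms.

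## III. Problem Formulations

Let $\xi=(\xi_k)_{k\in\mathbb Z}$ be any $\mathcal M$-valued process, and let $\mathcal F_k$ be generated by $\xi_j$, $j\le k$. As in [1], expectations are conditioned on the whole past of the initial time $k_0$, so that $\mathbb E_0[\cdot]:=\mathbb E[\cdot\,|\,\mathcal F_{k_0-1}]$. We consider systems
$$x_{k+1}=f_k(x_k,\xi_{k-r},\dots,\xi_k),\qquad x_k\in X,\tag{1}$$
with a finite memory $r\ge0$. The system is *memoryless* if $r=0$.

**Standing Assumption 3.1.** For every $k$ and every $w\in\mathcal M^{r+1}$, the map $f_k(\cdot,w):X\to X$ is a $C^1$ homotopy equivalence. $\lhd$

This covers diffeomorphisms and all $C^1$ maps homotopic to the identity.

**Definition 3.2.** Let $p,\lambda>0$. System (1) *has rate $\lambda$ in the $p$th moment* if there is $a>0$ such that
$$\mathbb E_0[d^p(x'_k,x''_k)]\le a^p\lambda^{p(k-k_0)}d^p(x'_{k_0},x''_{k_0})\quad\text{a.s.}\tag{2}$$
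for all $k\ge k_0$ and all deterministic initial states. The *optimal rate* $\lambda_p^*$ is the infimum of these rates over all systems (1), with any finite memory. $\lhd$

UIES in the $p$th moment [1] means (2) with $\lambda<1$. Inequality (2) extends to $\mathcal F_{k_0-1}$-measurable initial states taking finitely many values, and we use this when conditioning. By compactness, $\lambda_p^*$ does not depend on the Riemannian metric.

Next we measure the randomness of $\xi$. For $W\subset\mathcal M^N$, put
$$\beta_k(W):=\operatorname{ess\,sup}\ \mathbb P(\xi_k\cdots\xi_{k+N-1}\in W\,|\,\mathcal F_{k-1}).$$
For $\alpha>1$, define
$$Z_{k,N}:=\min_{\mathcal W}\sum_{W\in\mathcal W}\beta_k(W)^\alpha,\qquad Z_N:=\sup_{k\in\mathbb Z}Z_{k,N},$$
where $\mathcal W$ ranges over the partitions of $\mathcal M^N$. Jensen's inequality and the trivial partition give
$$M^{N(1-\alpha)}\le Z_{k,N}\le1.\tag{3}$$
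Since $\beta_k(W\times W')\le\beta_k(W)\beta_{k+N}(W')$, product partitions give $Z_{N+N'}\le Z_NZ_{N'}$. Hence the following limit exists.

**Definition 3.3.** The *worst-case Rényi entropy rate* of order $\alpha>1$ is
$$H_\alpha(\xi):=\lim_{N\to\infty}\frac{\log Z_N}{(1-\alpha)N}\in[0,\log M].\qquad\lhd$$

## IV. Optimal Contraction Rates

### A. General Processes

The first main result is proved in Appendix B.

**Theorem 4.1.** For every $\mathcal M$-valued process $\xi$,
$$\lambda_p^*=\begin{cases}\exp\left(-\left(\dfrac1p-\dfrac1\nu\right)H_{\nu/p}(\xi)\right),&0<p<\nu,\\[2mm]1,&p\ge\nu.\end{cases}\tag{4}$$
The infimum is unchanged if all state maps are required to be smooth and homotopic to the identity. $\lhd$

**Remark 4.2.** The case $p\ge\nu$ is the obstruction of [5] in discrete time. The new content is the formula for $p<\nu$. It says that a rate $\lambda<1$ costs $\frac{p\nu}{\nu-p}\log\frac1\lambda$ units of entropy per step: less is never enough, and more always is. $\lhd$

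### B. Memoryless and Time-invariant Systems

If $\partial X\ne\emptyset$, Morse functions are understood to be constant, maximal and regular on $\partial X$.

**Assumption 4.3.** $X$ has a Morse function with exactly one critical point of index $0$ and none of index $1,\dots,\nu-1$. $\lhd$

**Remark 4.4.** Assumption 4.3 holds whenever $\nu=1$ [16]. It also holds for every closed manifold with $n\ne4$. Indeed, if $\nu\ge2$ and $n\le3$, such a manifold is a sphere [19]. If $\nu\ge2$ and $n\ge5$, it has a Morse function with $b_i+t_i+t_{i-1}$ critical points of index $i$, where $b_i$ is the rank of $H_i(X;\mathbb Z)$ and $t_i$ is the least number of generators of its torsion subgroup [17], [18]. $\lhd$

The second main result is proved in Appendix C, independently of Theorem 4.1. In it, $(\mathcal F_k)$ may be any filtration to which $\xi$ is adapted.

**Theorem 4.5.** Let $q$ be a nonnegative matrix, not necessarily stochastic, such that
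$$\mathbb P(\xi_{k+1}=j\,|\,\mathcal F_k)\le q_{\xi_kj}\quad\text{a.s. for all }k,j.\tag{5}$$
Let $0<p<\nu$ and $\lambda>\rho(q^{(\nu/p)})^{1/\nu}$.

1. There is a memoryless system, periodic in $k$, that has rate $\lambda$ in the $p$th moment. Its maps are smooth and homotopic to the identity.
2. Under Assumption 4.3, the system can be taken time-invariant. Its maps are then smooth embeddings, isotopic to the identity, with a common fixed point. They are diffeomorphisms if $X$ is closed. $\lhd$

## V. Applications

### A. Finite-mode Markov Chains

**Assumption 5.1.** The process $\xi$ is a stationary Markov chain with transition probabilities $q_{ij}=\mathbb P(\xi_{k+1}=j\,|\,\xi_k=i)$, and every mode has positive probability. $\lhd$

For such chains, $H_\alpha$ coincides with the usual Rényi entropy rate, computed in [20]. Appendix D proves the following corollaries.

**Corollary 5.2.** Under Assumption 5.1, for $0<p<\nu$,
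$$\lambda_p^*=\rho\big(q^{(\nu/p)}\big)^{1/\nu}.$$
This is also the infimum over memoryless periodic systems. Under Assumption 4.3, it is the infimum over Markov jump systems $x_{k+1}=f(x_k,\xi_k)$. $\lhd$

We can now say for which $\lambda$ the contraction inequality of [1, Section V-C] is solvable on $X$.

**Corollary 5.3.** Suppose that Assumption 5.1 holds and $\nu\ge3$. Consider
$$\sum_{j\in\mathcal M}q_{ij}\,Df(x,j)^\top P_j(f(x,j))\,Df(x,j)\preceq\lambda^2P_i(x),\qquad x\in X,\ i\in\mathcal M,\tag{6}$$
where the unknowns are $C^1$ homotopy equivalences $f(\cdot,j)$ and continuous Riemannian metrics $P_i$. There is no solution if $0<\lambda<\rho(q^{(\nu/2)})^{1/\nu}$. Under Assumption 4.3, there is a smooth solution if $\lambda>\rho(q^{(\nu/2)})^{1/\nu}$. $\lhd$

### B. I.i.d. Processes

**Corollary 5.4.** If $\xi$ is i.i.d. with $\mathbb P(\xi_k=j)=q_j>0$, then for $0<p<\nu$,
$$\lambda_p^*=\Big(\sum_{j\in\mathcal M}q_j^{\nu/p}\Big)^{1/\nu}.$$
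For equally likely modes this is $M^{1/\nu-1/p}$, and no process with $M$ modes has a smaller optimal rate. $\lhd$

## VI. Examples

### A. Spheres, Obstacles and Rotations

The table lists optimal rates for a fair coin and for the three-mode chain of [1, Section VI-B].

| State space | $\nu$ | $p$ | Fair coin | Chain of [1] |
|---|---|---|---|---|
| Unit quaternions $\mathbb S^3$ | 3 | 2 | $2^{-1/6}\approx0.891$ | $\approx0.900$ |
| $\mathbb S^2$, or a ball in $\mathbb R^3$ with disjoint interior balls removed | 2 | 1 | $2^{-1/2}\approx0.707$ | $\approx0.741$ |

The number and size of the obstacles do not affect the rate. On the circle and on $SO(3)$, we have $\nu=1$, and a fair coin gives $\lambda_p^*=2^{1-1/p}$ for $0<p<1$.

### B. A Coin Whose Bias Depends on the Remote Past

This example shows that the entropies of the individual conditional laws do not determine the rate. It is a source of the type introduced by Santha and Vazirani [21], and the induction below is a standard argument for such sources.

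Fix $b\in(1/2,1)$ and a bijection $\iota$ from the finite binary words, including the empty one, to the positive integers. Let $\xi_k$, $k<0$, be independent fair bits. For $k\ge0$, given the past, let $\xi_k$ equal $\xi_{-\iota(\xi_0\cdots\xi_{k-1})}$ with probability $b$. From time $0$ on, each conditional law of a block is a rearrangement of the law of an i.i.d. coin with bias $b$.

We claim that $Z_N=\min\{1,(2b^\alpha)^N\}$. The trivial partition and the partition into single words give the upper bound.

For the lower bound, put $\gamma=\log_2(1/b)\in(0,1)$. At $k=0$, every rule for choosing the favored bit from the preceding letters of a block occurs with positive probability. Consider the rule that favors the letter with more continuations in a given set $W$. Induction on $N$ gives $\beta_0(W)\ge(2^{-N}|W|)^\gamma$, because
$$bt_0^\gamma+(1-b)t_1^\gamma\ge\big((t_0+t_1)/2\big)^\gamma,\qquad t_0\ge t_1\ge0.$$
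To check this inequality, normalize $t_0=1$. The right side is convex in $t_1^\gamma$, the left side is affine in it, and they agree at $t_1=0,1$. The densities $2^{-N}|W|$ of a partition lie in $[2^{-N},1]$ and sum to one. Their $\gamma\alpha$th powers therefore sum to at least $\min\{1,2^{N(1-\gamma\alpha)}\}$, which proves the claim.

Theorem 4.1 now gives
$$\lambda_p^*=\min\{1,\,2^{1/\nu}b^{1/p}\}.$$
Thus UIES in the $p$th moment is achievable exactly when $p<\nu\log_2(1/b)$. On $\mathbb S^3$ with $b=2/3$, no system (1) is UIES in the second moment, whereas the i.i.d. coin with the same bias has $\lambda_2^*\approx0.903$.

## VII. Conclusion

We have computed the optimal moment contraction rate on a compact non-contractible manifold for every process with finitely many modes. Three questions remain unanswered here: when the infimum is attained, whether memory can be dropped for general processes, and whether time-invariant systems suffice for Markov chains without Assumption 4.3.

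## Appendix A: Proof of Proposition 2.2

We use the averaging argument of [13]. Embed $X$ in a Euclidean space, where it is a retract of a neighborhood. For $0<t\le\pi$, let $g_t(z)$ be the mean of $g$ over the cap $B\subset\mathbb S^\nu$ with center $z$ and radius $t$. The Poincaré inequality and $\mu(B)\ge t^\nu/C$ give
$$\operatorname{dist}(g_t(z),X)\le\frac1{\mu(B)}\int_B|g-g_t(z)|\,d\mu\le Ct\Big(\frac1{\mu(B)}\int_B|Dg|^\nu d\mu\Big)^{1/\nu}\le C\Big(\int|Dg|^\nu d\mu\Big)^{1/\nu}.$$
If the last integral is small enough, every $g_t$ can be retracted onto $X$. This gives a homotopy from $g_0:=g$ to a constant map. $\blacksquare$

## Appendix B: Proof of Theorem 4.1

Put $\alpha=\nu/p$. For $p<\nu$, the right side of (4) equals $\lim_NZ_N^{1/(\nu N)}$.

**(Step 1)** Suppose that (1) has rate $\lambda$. Following [5], we transport a sphere by the system. Fix a smooth map $g$ from $\mathbb S^\nu$ to the interior of $X$ that is not null-homotopic. Fix $k$ and $N>r$.

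The state map from time $k+r$ to time $k+N$ is a homotopy equivalence $\Phi_w$, determined by $w=\xi_k\cdots\xi_{k+N-1}$. Put $Y_w(z):=c_0^{-p/\nu}|D(\Phi_w\circ g)(z)|^p$. By Proposition 2.2,
$$\int Y_w^\alpha\,d\mu\ge1\qquad\text{for every }w\in\mathcal M^N.\tag{7}$$

Apply (2) with $k_0=k+r$, and condition on $\mathcal F_{k-1}$. Take $g(z)$ as one initial state, and let the other tend to it along each vector of an orthonormal basis. For each $z$ this gives
$$\sum_w\mathbb P(w\,|\,\mathcal F_{k-1})\,Y_w(z)\le\Lambda:=C\lambda^{pN}\quad\text{a.s.},\tag{8}$$
with $C$ independent of $k$, $N$ and $z$.

If $p\ge\nu$, then $\alpha\le1$. Taking expectations in (8) and using Jensen's inequality and (7), we get $1\le\int\sum_w\mathbb P(w)Y_w^\alpha\,d\mu\le\Lambda^\alpha$. Letting $N\to\infty$ gives $\lambda\ge1$. The identity system has rate $1$, which settles this case. From now on, $\alpha>1$.

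**(Step 2)** We prove that
$$Z_{k,N}\le CN^3\Lambda^\alpha\tag{9}$$
by rounding a fractional cover to a partition, in the spirit of [14]. By (3), we may assume $\Lambda\le1$. Inequality (8) has the following consequence: if $Y_w(z)\ge t>0$ at one point $z$ for all $w\in W$, then
$$\beta_k(W)\le\Lambda/t.\tag{10}$$

Call $w$ *light* if $\beta_k(\{w\})\le M^{-N}/2$, and *heavy* otherwise. Make each light word a class by itself. By (3), these classes contribute at most $M^{N(1-\alpha)}/2\le Z_{k,N}/2$ to the sum of $\beta_k(W)^\alpha$.

For a heavy word, (10) gives $Y_w\le2M^N$ everywhere. Consider the levels $t=2^j<2M^N$ with $j\ge-1$. Their number is $J\le3+N\log_2M$. The set $\{Y_w\le1/2\}$ contributes at most $1/2$ to (7). Hence each heavy word can be assigned a level $t$ with
$$\mu(t<Y_w\le2t)\ge\frac1{2J(2t)^\alpha}.$$

For each level $t$, sample $n_t:=\lceil2J(2t)^\alpha(1+N\log M)\rceil$ independent points from $\mu$. For a given word of level $t$, the probability that $Y_w\le t$ at all these points is at most $e^{-1}M^{-N}$. So there is a choice of points for which every word of level $t$ has $Y_w>t$ at one of them. Assign each such word to one such point.

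This divides the words of level $t$ into at most $n_t$ classes, each satisfying (10). Altogether,
$$Z_{k,N}\le\tfrac12Z_{k,N}+\sum_tn_t(\Lambda/t)^\alpha\le\tfrac12Z_{k,N}+2^{\alpha+2}J^2(1+N\log M)\Lambda^\alpha.$$
This proves (9). Hence $Z_N\le CN^3\lambda^{\nu N}$, and $\lambda\ge\lim_NZ_N^{1/(\nu N)}$.

**(Step 3)** We prove the opposite inequality. Fix $N$. For each $b\in\mathbb Z$, take a partition attaining $Z_{bN,N}$, and number its classes $W_1,W_2,\dots$ in decreasing order of $\beta_{bN}$. Then $j\beta_{bN}(W_j)^\alpha\le Z_N$.

Let $\zeta_b\in\{1,\dots,M^N\}$ be the number of the class containing $\xi_{bN}\cdots\xi_{(b+1)N-1}$. With the filtration $(\mathcal F_{(b+1)N-1})_b$, the process $\zeta$ satisfies (5) for $q_{ij}=(Z_N/j)^{1/\alpha}$. All rows of this matrix are equal, so
$$\rho(q^{(\alpha)})=Z_N\sum_{j\le M^N}\frac1j\le Z_N(1+N\log M).$$
Theorem 4.5 gives a periodic system $F_b(\cdot,\zeta_b)$ with rate $(2Z_N(1+N\log M))^{1/\nu}$.

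Let $f_k=F_b(\cdot,\zeta_b)$ for $k=(b+1)N-1$, and let $f_k$ be the identity at all other times. This system has memory $N-1$, and its maps are smooth and homotopic to the identity. Only finitely many maps occur, so an incomplete first block changes only the constant $a$ in (2). The system therefore has rate $(2Z_N(1+N\log M))^{1/(\nu N)}$. Letting $N\to\infty$ completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 4.5

We modify a gradient flow near its unstable critical points, so that only one mode sequence can keep a given state there. The expansion along that sequence must be shared evenly among the unstable directions, without using a clock. Two lemmas achieve this. The first adapts Krieger's marker method [15].

**Lemma C.1.** Let $\varphi:\mathcal M^2\to[0,\infty)$, $m\ge1$ and $\varepsilon>0$. There are $L\ge1$, $\tau:\mathcal M^L\to\{0,\dots,m-1\}$ and $C$ with the following property. Suppose that $w\in\mathcal M^{\mathbb Z}$ and $i_t\in\mathbb Z/m\mathbb Z$ satisfy $i_t-i_{t-1}=\tau(w_{t-L}\cdots w_{t-1})$ for all $t$. Write $\varphi_t=\varphi(w_{t-1},w_t)$. Then, for every finite interval $J\subset\mathbb Z$ and every residue $i$,
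$$\sum_{t\in J,\ i_t=i}\varphi_t\le\frac1m\sum_{t\in J}\varphi_t+\varepsilon|J|+C.\tag{11}$$

*Proof.* By scaling, assume $\varphi\le1$. Call the left side of (11) the *load* of $i$ on $J$. The *spread* of $J$ is the largest load minus the smallest. It is subadditive when $J$ is cut into pieces, and it suffices to bound it by $\varepsilon|J|+C$. Choose integers $K\ge4/\varepsilon$ and $D\ge2K+2(mK+2)/\varepsilon$.

**(Step 1)** Put $v_t:=w_{t-D}\cdots w_{t-1}$, and order words lexicographically. Call $t$ *periodic* if $v_t$ has a period at most $K$. Call $t$ a *marker* if $v_{t-K}<v_s$ for all $s\in[t-2K,t]$ other than $t-K$. Distinct markers are more than $K$ apart. A *reset* is a time that is periodic or a marker.

Every time is within $KM^D$ of a reset. To see this, repeatedly move by at most $K$ to a time with a strictly smaller word. After fewer than $M^D$ moves, we reach a time $s$ whose word is minimal within distance $K$. If the minimum is strict, then $s+K$ is a marker. Otherwise $v_s=v_{s'}$ with $0<|s-s'|\le K$, and $s$ is periodic.

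Let $s<t$ be periodic times with $t-s\le D-2K$, and let $\ell,\ell'$ be the least periods of $v_s,v_t$. These words overlap in at least $\ell+\ell'$ letters. By the Fine–Wilf theorem [22], the overlap has period $\gcd(\ell,\ell')$. It contains a full period of each word, so $\ell=\ell'$, and $w_{s-D}\cdots w_{t-1}$ has period $\ell$. Consequently, the maximal intervals of periodic times, called *runs*, are more than $D-2K$ apart. On each run the least period is constant.

**(Step 2)** Define the increments $i_t-i_{t-1}$ as follows.

- If $t$ is periodic with least period $\ell$, the increment is $1$ when $w_{t-\ell}\cdots w_{t-1}$ is the least of its cyclic rotations, and $0$ otherwise.
- If $t$ is a marker and is not periodic, the increment is $0$.
- Otherwise, let $t'$ be the last reset before $t$. Choose $i_t$ with the least load on $[t',t)$. Break ties by the least value of $i_t-i_{t'}$ in $\{0,\dots,m-1\}$.

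In the third case, induction shows that $i_t-i_{t'}$ depends only on $w_{t'-1}\cdots w_{t-1}$. Resets have bounded gaps, and whether a time is a reset depends on the preceding $D+2K$ letters. The increment is therefore a fixed function $\tau$ of the preceding $L$ letters, for some $L$.

**(Step 3)** Consider a run with least period $\ell$, and remove its last time if it has one. The $\ell$ rotations of its period word are distinct. So, within the remaining interval, $\varphi_{t+\ell}=\varphi_t$ and $i_{t+\ell}=i_t+1$. Any $m\ell$ consecutive times there have spread zero, and any subinterval has spread at most $mK$.

All other times form intervals $[t',t'')$ between consecutive resets, where $t'$ is a marker or the last time of a run. By the least-load rule, initial segments of such an interval have spread at most $1$. Its subintervals thus have spread at most $2$.

The interval $J$ meets at most $1+|J|/(D-2K)$ runs and contains at most $1+|J|/K$ markers. Its spread is therefore at most
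$$(mK+2)\Big(1+\frac{|J|}{D-2K}\Big)+2\Big(2+\frac{|J|}K\Big)\le\varepsilon|J|+C.\qquad\blacksquare$$

Let $Q=[-1,1]^m$. We use the disc theorem [23, Chapter 8] in the following form. Let $(e_j)$ and $(e'_j)$ be finite families of orientation-preserving smooth embeddings $Q\to\operatorname{int}Q$, with the same index set. Suppose that each family has disjoint images, appearing in the same order if $m=1$. Then there is a smooth isotopy $\Gamma^t$ of $Q$, compactly supported in $\operatorname{int}Q$, with $\Gamma^0=\mathrm{id}$ and $\Gamma^1\circ e_j=e'_j$.

**Lemma C.2.** Let $s$ be an $M\times M$ matrix with positive entries and unit row sums. Let $m\ge1$ and $\varepsilon>0$. There are orientation-preserving smooth embeddings $h_j:Q\to\operatorname{int}Q$, $j\in\mathcal M$, with disjoint images, and a constant $C$, such that
$$|h_u(z)-h_u(z')|\ge C^{-1}e^{-2\varepsilon\ell}s(u)^{1/m}|z-z'|\tag{12}$$
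for all $\ell\ge1$, $u\in\mathcal M^\ell$ and $z,z'\in Q$.

*Proof.* **(Step 1)** Take $L$ and $\tau$ from Lemma C.1 with $\varphi(i,j)=-\log s_{ij}$. Choose homotheties $\sigma_j:Q\to\operatorname{int}Q$ with positive ratios and disjoint images, placed in increasing order along the first axis.

For each $i$, cut $Q$ along the first axis into consecutive slabs of relative widths $s_{i1},\dots,s_{iM}$. Let $T_{ij}$ be the affine map of $Q$ onto the $j$th slab with linear part $\operatorname{diag}(s_{ij},1,\dots,1)$. Let $R$ be a signed permutation matrix of determinant one that permutes the axes cyclically. For $v\in\mathcal M^L$ with last letter $i$, put
$$A_{v,j}(z):=R^{\tau(v)}T_{ij}(e^{-\varepsilon}z).$$
For fixed $v$, these maps have disjoint images in $\operatorname{int}Q$. The disc theorem gives a diffeomorphism $\theta_v$ of $Q$, equal to the identity near $\partial Q$, with $\theta_v\sigma_j=A_{v,j}$ for all $j$.

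Let $\theta$ equal $\sigma_v\theta_v\sigma_v^{-1}$ on $\sigma_v(Q)$ for each $v\in\mathcal M^L$, and the identity elsewhere. Define $h_j:=\sigma_j\theta$. Its image is $\sigma_j(Q)$.

**(Step 2)** It suffices to prove (12) for $\ell\ge L+2$, since there are finitely many shorter words. The map $\theta$ preserves $\sigma_v(Q)$ for every word $v$ of length at most $L$. Hence, for a word $u'$ of length $L+1$, we have $h_{u'}=\sigma_{u'}\chi$, where $\chi$ belongs to a finite list of diffeomorphisms of $Q$.

By construction, $h_i\sigma_{vj}=\sigma_{iv}A_{v,j}$ for $v\in\mathcal M^L$ and $i,j\in\mathcal M$. Repeated use of this identity gives
$$h_u=\sigma_{u_1\cdots u_{L+1}}A_{L+2}\cdots A_\ell\,\chi,\qquad A_t:=A_{u_{t-L}\cdots u_{t-1},\,u_t}.$$
The first and last factors are bi-Lipschitz, uniformly in $u$.

Put $i_{L+1}=0$ and $i_t=i_{t-1}+\tau(u_{t-L}\cdots u_{t-1})$. The linear part of $A_{L+2}\cdots A_\ell$ is
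$$e^{-\varepsilon(\ell-L-1)}\Big(\prod_{t=L+2}^\ell R^{i_t}\operatorname{diag}(s_{u_{t-1}u_t},1,\dots,1)R^{-i_t}\Big)R^{i_\ell}.$$
The product in parentheses is diagonal. The negative logarithms of its diagonal entries are the $m$ loads on $[L+2,\ell]$. Extend $u$ to a two-sided sequence and apply (11). Each diagonal entry is then at least $C^{-1}e^{-\varepsilon\ell}s(u)^{1/m}$, which proves (12). $\blacksquare$

*Proof of Theorem 4.5.*

**(Step 1)** Put $\alpha=\nu/p$. Increasing the entries of $q$ slightly preserves the hypotheses, so we may assume that they are positive. Let $\rho=\rho(q^{(\alpha)})$, and let $\eta$ be a positive right eigenvector for $\rho$. The matrix $s_{ij}:=q_{ij}^\alpha\eta_j/(\rho\eta_i)$ has unit row sums. Choose $\varepsilon>0$ with $\lambda_1:=e^{2\varepsilon}\rho^{1/\nu}<\lambda$. Since $s(u)=q(u)^\alpha\rho^{1-\ell}\eta_{u_\ell}/\eta_{u_1}$, we have
$$q(u)\big(e^{2\varepsilon\ell}s(u)^{-1/\nu}\big)^p\le C\lambda_1^{p\ell},\qquad u\in\mathcal M^\ell.\tag{13}$$

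Take a Morse function $V$ with distinct critical values, and a regular value $v_0$, such that the critical points below $v_0$ are exactly those of index less than $\nu$. This is possible by the rearrangement theorem [16, Section 4]. Put $S:=\{V<v_0\}$.

Choose disjoint charts around the critical points $c$ in which $V=V(c)-|z|^2+|y|^2$. Here $z\in\mathbb R^m$, and $m$ is the index of $c$. Let $\psi^t$, $t\ge0$, be a descending gradient-like flow given by $(z,y)\mapsto(e^tz,e^{-t}y)$ in these charts [16, Section 3]. For part 2, take $V$ from Assumption 4.3, and take $v_0$ so close to its minimum that $S$ is a small round ball in the chart there.

Fix $T>0$ with $e^{-T}\le\lambda_1$ and $e^{2T}>4n$. Around each critical point $c$ of index $m\ge\nu$, take the *box* $U_c=[-\delta,\delta]^n$. Choose $\delta$ so small that $e^{2T}U_c$ lies in the chart and the intervals $V(U_c)$ are disjoint subsets of $(v_0,\infty)$.

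**(Step 2)** For each box, take the maps $h_j$ of Lemma C.2 in dimension $m$. The disc theorem gives isotopies $\Gamma_j^t$ with $\Gamma_j^1(h_j(z))=e^{-T}z$. Let $\omega$ be a smooth function with values in $[0,1]$, compactly supported in $(-1,1)^{n-m}$ and equal to $1$ on $[-\frac12,\frac12]^{n-m}$. If $m=n$, take $\omega=1$. On the box, set
$$\Theta_j(\delta z,\delta y):=\big(\delta\,\Gamma_j^{\omega(y)}(z),\ \delta y\big).$$
Extend $\Theta_j$ by the identity outside the boxes, and define
$$f(\cdot,j):=\psi^T\circ\Theta_j.$$
These maps are embeddings isotopic to the identity, and they are diffeomorphisms if $X$ is closed. They map $S$ into itself.

For $z\in Q$ and $|y|_\infty\le1/2$, the point $f((\delta z,\delta y),j)$ lies in $U_c$ exactly when $z\in h_j(Q)$. By induction, the trajectory stays in $U_c$ under a word $u\in\mathcal M^\ell$ exactly when $z\in h_u(Q)$. In that case it ends at
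$$\big(\delta h_u^{-1}(z),\ \delta e^{-T\ell}y\big).\tag{14}$$

**(Step 3)** A trajectory that leaves a box never returns to it. Indeed, just after leaving $U_c$ it is at a point $(z,y)$ with $\delta<|z|_\infty\le e^T\delta$ and $|y|_\infty\le\delta$. The next step applies only $\psi^T$, after which
$$V\le V(c)-e^{2T}\delta^2+n\delta^2<\min_{U_c}V.$$
The set $\{V<\min_{U_c}V\}$ is forward invariant, because each box is either contained in it or disjoint from it.

Call $S$ and the boxes *regions*. Distinct regions are a positive distance apart. By compactness, each step starting outside all regions decreases $V$ by at least a fixed positive amount. So each stretch of time outside the regions has bounded length. The number of such stretches is at most the number of boxes plus one.

Now take two trajectories $x',x''$ driven by the same modes. Call a step *regular* if each trajectory begins and ends it in one region, possibly a different region for each. By the above, there are at most $B$ irregular steps, with $B$ independent of the initial states and modes.

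**(Step 4)** Write $d_t=d(x'_{k_0+t},x''_{k_0+t})$. Let $G_t$ be the event that the two states at time $k_0+t$ are not both in $S$. Then $G_{t+1}\subset G_t$. We claim that
$$\mathbb E_0\big[d_\ell^p;\ G_\ell,\ \text{all }\ell\text{ steps are regular}\big]\le C\lambda_1^{p\ell}d_0^p.\tag{15}$$

On this event, one trajectory, say $x'$, stays in a box $U_c$. The first step multiplies the distance by a bounded factor. It also brings the $y$-coordinate of any trajectory staying in a box into $[-\delta/2,\delta/2]^{n-m}$. By conditioning on that step, we may assume that this holds initially.

The sets $h_u(Q)$, $u\in\mathcal M^\ell$, are disjoint. Hence at most one word $u$ keeps $x'$ in $U_c$. By (5), its conditional probability is at most $q(u)$.

If $x''$ stays in the same box, then (12), (14) and $m\ge\nu$ give
$$d_\ell\le Ce^{2\varepsilon\ell}s(u)^{-1/\nu}d_0.$$
If $x''$ stays in another region, then $d_0$ is bounded below and $d_\ell\le\operatorname{diam}X$. The same inequality then holds, since $s(u)\le1$. Now (13) proves (15).

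Among $N$ steps, there are at most $(N+1)^B$ possible sets of irregular steps. Each such set cuts the remaining steps into at most $B+1$ intervals. Condition successively, using (15) on these intervals and a Lipschitz bound on the irregular steps. Summing over the possible sets gives
$$\mathbb E_0[d_N^p;G_N]\le C(N+1)^B\lambda_1^{pN}d_0^p,\tag{16}$$
with $C$ independent of $N$, $k_0$ and the initial states.

**(Step 5)** We prove part 2. On $S$, every $f(\cdot,j)$ is multiplication by $e^{-T}\le\lambda_1$, so the minimum of $V$ is a common fixed point. If $t\le N$ is the last index for which $G_t$ occurs, then $d_N\le C\lambda_1^{N-t}d_t$. If there is no such index, then $d_N\le C\lambda_1^Nd_0$. Summing over $t$ and using (16), we obtain
$$\mathbb E_0[d_N^p]\le C(N+1)^{B+1}\lambda_1^{pN}d_0^p\le C\lambda^{pN}d_0^p.$$

**(Step 6)** We prove part 1. For $v_1$ slightly larger than $v_0$, the set $\{V\le v_1\}$ has the homotopy type of a cell complex of dimension less than $\nu$. Its inclusion into $X$ is therefore null-homotopic. Homotopy extension and smoothing give a smooth map $\kappa:X\to X$ that is homotopic to the identity and constant on $S$.

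Let $f_k(\cdot,j)=\kappa\circ f(\cdot,j)$ when $k\equiv-1\pmod N$, and let $f_k(\cdot,j)=f(\cdot,j)$ otherwise. Over a full period, $\kappa$ merges the two states unless $G_N$ occurs. By (16), a full period multiplies the conditional $p$th moment of the distance by at most
$$\operatorname{Lip}(\kappa)^p\,C(N+1)^B\lambda_1^{pN}.$$
Fix $N$ so large that this is at most $\lambda^{pN}$. Incomplete periods at the beginning and the end change only the constant $a$ in (2). The periodic system thus has rate $\lambda$. $\blacksquare$

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 5.2.* Put $\alpha=\nu/p$, and let $\mathbb P_i$ be the law of the next $N$ modes given the current mode $i$. Then $\beta_k(W)=\max_i\mathbb P_i(W)$. Superadditivity of $t\mapsto t^\alpha$ and the partition into single words give
$$\max_i\sum_w\mathbb P_i(w)^\alpha\le Z_N\le\sum_i\sum_w\mathbb P_i(w)^\alpha.$$
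The sum over $w$ is the $i$th row sum of $(q^{(\alpha)})^N$. Hence $Z_N^{1/N}\to\rho(q^{(\alpha)})$, and the assertions follow from Theorems 4.1 and 4.5. $\blacksquare$

*Proof of Corollary 5.3.* As in [1], iterating (6) shows that the variational system satisfies $\mathbb E_0[|\delta x_k|^2]\le C\lambda^{2(k-k_0)}|\delta x_{k_0}|^2$. Minkowski's inequality along curves gives (2) with $p=2$. So $\lambda\ge\lambda_2^*$.

Conversely, let $\lambda>\lambda_2^*$. Theorem 4.5 gives a smooth time-invariant system with a rate smaller than $\lambda$. We truncate the converse construction of [1]. Let $G_{i,k}$ be the expected pullback of the metric of $X$ by the $k$-step state map, given the previous mode $i$. Put $P_i=\sum_{k=0}^{N-1}\lambda^{-2k}G_{i,k}$. The left side of (6) then equals
$$\lambda^2\big(P_i-G_{i,0}+\lambda^{-2N}G_{i,N}\big).$$
Differentiating (2) shows that $\lambda^{-2N}G_{i,N}\to0$ uniformly. So (6) holds for large $N$. $\blacksquare$

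*Proof of Corollary 5.4.* Apply Corollary 5.2 with $q_{ij}=q_j$. The last assertion follows from (4) and $H_\alpha\le\log M$. $\blacksquare$

## References

[1] Y. Kawano and Y. Hosoe, "Contraction analysis of discrete-time stochastic systems," arXiv preprint, June 2021.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[5] K. D. Elworthy and S. Rosenberg, "Homotopy and homology vanishing theorems and the stability of stochastic flows," *Geom. Funct. Anal.*, vol. 6, 1996; arXiv:dg-ga/9503008.

[6] X.-M. Li, "Stochastic differential equations on noncompact manifolds: moment stability and its topological consequences," *Probab. Theory Relat. Fields*, vol. 100, 1994.

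[7] P. G. Barrientos and D. Malicet, "Mostly contracting random maps," arXiv:2412.03729.

[8] K. Gelfert and G. Salcedo, "Synchronization rates and limit laws for random dynamical systems," arXiv:2311.11338.

[9] D. Wu, "Wasserstein contraction of stochastic systems on manifolds: A differential approach," arXiv:2610.03264.

[10] W. He, Y. Jiao, and D. Xu, "Dimension theory of group actions by circle diffeomorphisms I: Stationary measures," arXiv:2610.13254.

[11] S. Mukherjee, "Exact dimensionality of stationary measures for random diffeomorphisms with all Lyapunov exponents equal and negative," arXiv:2609.10538.

[12] B. White, "Infima of energy functionals in homotopy classes of mappings," *J. Differential Geom.*, vol. 23, 1986.

[13] H. Brezis and L. Nirenberg, "Degree theory and BMO; Part I: Compact manifolds without boundaries," *Selecta Math.*, vol. 1, 1995.

[14] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.

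[15] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems*, vol. 2, 1982.

[16] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton Univ. Press, 1965.

[17] S. Smale, "On the structure of manifolds," *Amer. J. Math.*, vol. 84, 1962.

[18] D. Barden, "Simply connected five-manifolds," *Ann. of Math.*, vol. 82, 1965.

[19] J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*. Amer. Math. Soc., 2007.

[20] Z. Rached, F. Alajaji, and L. L. Campbell, "Rényi's divergence and entropy rates for finite alphabet Markov sources," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[21] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. System Sci.*, vol. 33, 1986.

[22] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[23] M. W. Hirsch, *Differential Topology*. Springer, 1976.
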